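# Selective Credit Assignment Without an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective credit assignment uses learned expected traces at reliable observations and sampled traces elsewhere. It requires knowing which observations are reliable. We determine what this knowledge is worth for off-policy evaluation in arbitrary non-Markov environments. Given $N$ candidate observations, a polynomial-time algorithm competes with all of the exponentially many approximately Markov selections at once. Its sample complexity is linear in the coverage of the best one. In every environment, it matches a lower bound for learners that are told a Markov selection, up to factors polynomial in $N$, the horizon and the accuracy. With realizable function approximation the answer changes. If state ratios are at most $C$, and importance weights between selected observations are at most $L$, then order $CL$ episodes suffice when the selection is known. Order $CL^2$ is necessary and sufficient when it is not, even with only two selections to choose from.

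## 1 Introduction

To assign credit off-policy, an agent must reweight the experience that led to an outcome. Products of importance ratios do this correctly in any environment, but can grow exponentially with the horizon. Replacing such a product by its expectation at the current observation stops the growth. The replacement is safe when the observation is a Markov state, and can bias the answer when it is noisy or aliased.

Chelu et al. (2022) proposed making this choice observation by observation, through a *selection function*. For example, they corrupt the frames of an Atari game at random, and recover performance by relying on expected traces only at clean frames. Their agent is told which frames are clean. They leave open how to find the best selection function, and how to adapt it from experience.

We solve this problem for off-policy evaluation. There are two obstacles. First, the number of selections is exponential. Second, the natural way to check an observation is to correlate the weight arriving at it with the weighted return leaving it. That multiplies two importance weights, each of which may already be as large as the data can support.

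Our **first contribution** is an algorithm that overcomes both obstacles when the candidate observations can be listed (Theorem 1). It needs no latent-state model and no mixing assumption, and it tolerates approximate Markov structure.

**Second**, we show that the coverage term in its guarantee also limits a learner that is given the selection (Theorem 2). This lower bound holds environment by environment.

Our **third contribution** is the price of the oracle under realizable function approximation. The selection can still be learned, with no dependence on the number of observations (Theorem 3). Now, however, the product of two weights is unavoidable for every algorithm (Theorem 4).

All proofs are in Appendix A.

## 2 Background and preliminaries

We write $x_+=\max(x,0)$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides logarithms.

### 2.1 Reinforcement learning problem setup

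An episode is a sequence $O_0,A_0,O_1,\dots,A_{H-1},O_H$. The observation and action sets are finite but arbitrarily large, and each observation belongs to a single time step. The first observation is fixed. The last is a reward $O_H=R\in\{0,1\}$. Per-step rewards in $[0,1]$ reduce to this case by stopping at a uniformly random time and tossing a coin with the current reward as its bias.

The law of $O_{t+1}$ may depend arbitrarily on $A_t$ and on the history $h_t=(O_0,A_0,\dots,O_t)$. The behaviour policy $\mu$ and target policy $\pi$ are known and depend on the current observation, with $\mu(a|o)>0$ whenever $\pi(a|o)>0$. We ignore histories of probability zero under $\mu$. The goal is to estimate $J=\mathbb E_\pi[R]$ from independent episodes of $\mu$.

Unsubscripted $\mathbb E$ and $\mathbb P$ refer to one episode of $\mu$, and $\mathbf E$ averages over the data. Let
$$
\rho_t=\frac{\pi(A_t|O_t)}{\mu(A_t|O_t)},\qquad \rho_{t:s}=\rho_t\cdots\rho_{s-1}.
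$$
Let $d(o)$ and $d_\pi(o)$ be the probabilities of visiting $o$ under $\mu$ and $\pi$, and put $w(o)=d_\pi(o)/d(o)$. The value of a history is $V(h)=\mathbb E_\pi[R\mid h]$.

An observation $o$ is *Markov* if the law of the continuation under $\mu$, and hence under $\pi$, is the same after every history ending in $o$. We then write $V(o)$ for its value. More generally, the *aliasing* of $o$ is
$$
\alpha(o)=\max_{h,h'\text{ ending in }o}\mathrm{TV}\big(\mathbb P_\pi(\cdot\mid h),\mathbb P_\pi(\cdot\mid h')\big),
$$
where both laws are over continuations.

### 2.2 Selective traces

**Selection functions.** A selection $\omega$ maps observations to $\{0,1\}$ and equals $1$ at times $0$ and $H$. It is Markov if every observation it selects is Markov. Its aliasing $\alpha(\omega)$ is the largest $\alpha(o)$ over selected $o$. Let $\tau_t$ be the first selected time after $t$. A *gap* runs from a selected time $t$ to $\tau_t$.

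**Follow-on traces.** Given $\omega$ and a model $f\ge0$ of the expected trace, set
$$
F_0=1,\qquad F_t^-=\rho_{t-1}F_{t-1},\qquad F_t=\omega(O_t)f(O_t)+(1-\omega(O_t))F_t^-. \tag{1}
$$
This is an episodic follow-on trace (Sutton et al., 2016), mixed with its expectation (van Hasselt et al., 2021; Jiang et al., 2021) according to the coupling $\eta_t=1-\omega_t$ of Chelu et al. (2022). Averaging $F_H^-R$ estimates $J$. Selecting no intermediate observation gives ordinary importance sampling. Selecting all of them gives marginalized importance sampling (Liu et al., 2018; Xie et al., 2019).

**Coverage.** With the ideal model $f=w$, the trace at the end of a gap is $w(O_t)\rho_{t:\tau_t}$. We measure coverage by its expected excess over a level $B$:
$$
T_\omega(B)=\sum_{t=0}^{H-1}\mathbb E\Big[\omega(O_t)\big(w(O_t)\rho_{t:\tau_t}-B\big)_+\Big].
$$

## 3 Learning where to select

Let $\mathcal C$ be a known set of $N$ candidate observations, including the initial and terminal ones. It may contain every observation.

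### 3.1 Selectivity through splicing

If $o$ is Markov, joining the past of one visit to the future of another does not change the distribution of the episode. We test this identity through clipped weights.

**Splice($\alpha$).** The inputs are a tolerance $\alpha\ge0$ and $H$ batches of $n$ episodes. Put $\Lambda=\log(8Nn^3)$. For $t=1,\dots,H-1$, the earlier batches have determined $F_t^-$ as a function of history. Use batch $t$ to process each candidate $o$ at time $t$ as follows.

1. Group the $n_o$ episodes that visit $o$ into $k=\lfloor n_o/3\rfloor$ triples $(X_i,X_i',X_i'')$. Reject $o$ if $k=0$. Otherwise let $x_i=F_t^-(X_i)$, with average $\bar x$.

2. For each candidate $b$ at a time $s>t$, define
$$\phi_{b,c}(x,X)=\min\big(x\rho_{t:s}(X),c\big)\,\mathbf 1\{O_s(X)=b\}.$$
Form the factual and spliced averages
$$\hat a_b(c)=\frac1k\sum_i\phi_{b,c}(x_i,X_i),\qquad \hat a_b'(c)=\frac1k\sum_i\phi_{b,c}(x_i,X_i').$$

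3. With $r_c(z)=2\sqrt{zc\Lambda/k}+c\Lambda/k$, compute
$$e_b=\max_{c\in\{1/n,\,2/n,\,\dots,\,n\}}\Big(|\hat a_b(c)-\hat a_b'(c)|-r_c(\hat a_b(c))-r_c(\hat a_b'(c))\Big)_+.$$

4. Let $\hat f(o)=\frac1k\sum_iF_t^-(X_i'')$. Accept $o$ if $\sum_be_b\le2H\alpha\bar x$.

Define $F_t$ by (1), with model $\hat f$ and the accepted observations as the selection. Finally, output the average of $F_H^-R$ over batch $H$, capped at $1$. The number of arithmetic operations is polynomial in $n$, $N$ and $H$.

**Theorem 1.** *In every environment, the output $\hat J$ of Splice($\alpha$) satisfies*
$$
\mathbf E|\hat J-J|\ \lesssim\ H^2\alpha+\min_{\omega}\ \inf_{B\ge1}\left\{T_\omega(B)+NH\sqrt{\frac{B\Lambda}{n}}\right\},
$$
*where the minimum is over all selections supported on $\mathcal C$ with $\alpha(\omega)\le\alpha$.*

For a target accuracy $\delta$, take $\alpha=\delta/H^2$. If some such selection has $T_\omega(B)\le\delta$, then $\tilde O(N^2H^3B/\delta^2)$ episodes give error $O(\delta)$. The algorithm knows neither $\omega$ nor $B$. It may accept aliased observations, and the proof shows that these mistakes cost little.

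**Noisy observations.** Suppose that each state of an MDP is hidden independently with probability $p\in(0,1)$. It is replaced by a corrupted symbol whose law may depend on that state. Clean and corrupted symbols are distinct, all are candidates, and the learner does not know which are which. Assume $\rho_t\le\kappa$, and $w\le C$ on clean symbols.

Selecting the clean symbols is Markov. A gap is longer than $m$ with probability at most $p^m$, so $T_\omega(C\kappa^m)\le Hp^m$. Theorem 1 therefore applies with
$$
B=C\kappa\,(H/\delta)^{\log\kappa/\log(1/p)}.
$$
For fixed $p$ and $\kappa$, time and sample complexity are polynomial without a noise detector. The exponent of $N$ does not depend on $p$ or on the length of the gaps.

### 3.2 An oracle cannot do much better

**Theorem 2.** *Let $\omega$ be a Markov selection in an environment $P$, and let $n_0\ge1$. There is an environment $P'$, with additional unselected observations, in which $\omega$ is also Markov and for which the following holds. Every estimator using $n_0$ episodes, even one that is given $\omega$, has expected error at least $T_\omega(2Hn_0)/(8H)$ in $P$ or in $P'$. Here $T_\omega$ is computed in $P$.*

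Suppose $\omega$ is supported on $\mathcal C$, and an informed estimator attains error $\delta/H$ in both environments with $n_0$ episodes. Then $T_\omega(2Hn_0)\le8\delta$. By Theorem 1, Splice(0) attains error $O(\delta)$ in $P$ with $\tilde O(N^2H^4n_0/\delta^2)$ episodes. This is linear in $n_0$, even when $n_0$ is exponential in the horizon.

## 4 Selecting with function approximation

Now suppose there are too many observations to list. The learner has a finite class $\Omega$ of selections, a finite class $\mathcal F$ of trace models with values in $[0,C]$, and a finite class $\mathcal V$ of value models with values in $[0,1]$.

For $C,L\ge1$, call the environment *$(C,L,\zeta)$-realizable* if some Markov $\omega^*\in\Omega$ has the following two properties.

- Some $f^*\in\mathcal F$ and $v^*\in\mathcal V$ equal $w$ and $V$ on the observations that $\omega^*$ selects at times $1,\dots,H-1$.
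- After every history with $t<H$, we have $\mathbb P_\pi(\max_{t<s\le\tau_t}\rho_{t:s}>L\mid h_t)\le\zeta$, where $\tau_t$ refers to $\omega^*$.

The models may be arbitrary on unselected observations.

### 4.1 Checking selective traces against selective returns

For $(\omega,f)\in\Omega\times\mathcal F$, run (1) with the clipped update $F_t^-=\min(\rho_{t-1}F_{t-1},CL)$. Keep the pair if the empirical means of $F_t^-$ for $t\le H$, and of $F_t$ for $t<H$, are all at most $2$. For $(\omega',v)\in\Omega\times\mathcal V$, set
$$
G_H=R,\qquad G_t=\omega'(O_t)v(O_t)+(1-\omega'(O_t))\rho_tG_{t+1},\qquad \bar G_t=\min(G_t,L).
$$
Define
$$
S=F_H^-R-\sum_{t=1}^{H-1}(F_t-F_t^-)\bar G_t,\qquad \hat J=\max_{(\omega,f)\text{ kept}}\ \min_{(\omega',v)}\ \hat{\mathbb E}S,
$$
where $\hat{\mathbb E}$ averages over $n$ episodes. This adapts the max–min estimator of Jiang and Huang (2020) by letting each player choose its own selection.

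**Theorem 3.** *Let the environment be $(C,L,\zeta)$-realizable. Let $\beta\in(0,1)$, $\Lambda'=\log(8H|\Omega|^2|\mathcal F||\mathcal V|/\beta)$ and $n\ge9CL^2\Lambda'$. With probability at least $1-\beta$,*
$$
|\hat J-J|\le4H^2\zeta+10H\sqrt{CL^2\Lambda'/n}.
$$
*If the selection is known, so that $\Omega=\{\omega^*\}$, the same holds with $CL$ in place of $CL^2$.*

### 4.2 The second factor of $L$ is necessary

**Theorem 4.** *Let $L\ge2$, and let $C\ge2$ be a power of two. There are policies, classes with $|\Omega|=|\mathcal F|=|\mathcal V|=2$, and a family of $(C,L,0)$-realizable environments of horizon $5+\log_2C$ with the following properties. In each environment, exactly one member of $\Omega$ is Markov. Every estimator using at most $CL^2/16$ episodes has error at least $1/16$, with probability at least $1/3$, in some environment of the family.*

At constant accuracy, Theorem 3 is therefore tight in $C$ and $L$ up to logarithms. On this family, being told which of two selections is Markov saves a factor of $L$, again up to logarithms.

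For $C=2$, the construction has $O(L^4)$ observations and $T_{\omega^*}(2L)=0$. It thus also shows that a bound linear in $B$, as in Theorem 1, must depend polynomially on $N$.

## 5 Discussion

For off-policy evaluation, the selection function need not be supplied. It can be learned efficiently, with the optimal dependence on coverage, when candidates can be listed. Under realizability alone, learning it costs one more factor of the gap weight.

Selective traces and their use under aliasing are due to Chelu et al. (2022), and Anand and Precup (2021) study a related preference function. White and White (2016) adapt the trace decay with a greedy bias–variance rule. Statistical checks for hidden state appear in McCallum (1995), Shi et al. (2020) and Allen et al. (2024). To our knowledge, none of these gives a finite-sample guarantee against the best selection.

The fully Markov and fully non-Markov cases are well understood (Xie et al., 2019; Kallus and Uehara, 2020), and Rowland et al. (2020) give a general framework for conditioning importance weights. Guarantees under partial observability use mixing (Hu and Wager, 2023) or conditions relating histories and futures to a latent state (Zhang and Jiang, 2024). We assume instead that some unknown observations are Markov. Weisz et al. (2023) learn which states to skip, but in a fully observed MDP with linear values for every policy.

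The role of weight tails in Theorems 1 and 2 parallels Chatterjee and Diaconis (2018). The random codes in Theorem 4 follow Foster et al. (2022) and Jia et al. (2024). The interleaving of two selections is what produces the factor $L^2$.

**Future work.** Our results concern batch evaluation with known memoryless policies. They do not cover incremental updates or online control. We do not claim that the powers of $N$ and $H$ are optimal. Theorem 4 leaves the dependence on accuracy open, and the estimator in Theorem 3 searches its classes exhaustively.

## A Proofs and derivations

### A.1 Two lemmas

**Lemma 1.** *Let $\hat a$ be the average of $k$ independent variables in $[0,c]$, let $a$ be its mean, and let $\varepsilon=c\Lambda/k$. With probability at least $1-2e^{-\Lambda}$, we have $|\sqrt{\hat a}-\sqrt a|\le\sqrt\varepsilon$. On this event, $|\hat a-a|\le2\sqrt{\min(a,\hat a)\,\varepsilon}+\varepsilon$.*

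*Proof.* Scale to $c=1$. Theorem 1 of Hoeffding (1963) bounds the probability that $\hat a$ deviates from $a$ to $q$ or beyond by $\exp(-k\,\mathrm{kl}(q,a))$, on either side. Now use $\mathrm{kl}(q,a)\ge(\sqrt q-\sqrt a)^2$. ∎

**Lemma 2.** *Let $h,h'$ end in $o$ at time $t$, and let $\sigma>t$ be a stopping time of the continuation. Let $\psi_j\ge0$ be functions of the continuation up to $\sigma$, with $\sum_j\psi_j\le x\rho_{t:\sigma}$ for a constant $x$. Then*
$$\sum_j\big|\mathbb E[\psi_j\mid h]-\mathbb E[\psi_j\mid h']\big|\le2x\,\alpha(o).$$
*The same holds for mixtures of histories ending in $o$.*

*Proof.* Since $\psi_j$ vanishes where $\rho_{t:\sigma}$ does, $\mathbb E[\psi_j\mid h]=\mathbb E_\pi[\psi_j/\rho_{t:\sigma}\mid h]$. Every signed sum $\sum_j\pm\psi_j/\rho_{t:\sigma}$ is a function of the continuation with values in $[-x,x]$. The definition of $\alpha(o)$ gives the bound, and convexity extends it to mixtures. ∎

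### A.2 Proof of Theorem 1

Fix $B\ge1$ and a selection $\omega$ as in the theorem. Put
$$U=\{o:\omega(o)=1\},\qquad Y_t=\rho_{t:\tau_t},\qquad Z_t=O_{\tau_t}.$$
Note that $\mathbb E[Y_t\mid h_t]=1$. The symbols $F_t^-$ and $F_t$ denote the *learned* traces, which are held fixed inside $\mathbb E$. For a candidate $o$ at a time $1\le t<H$, write
$$f_o=\mathbb E[F_t^-\mid O_t=o],\qquad g_o(c)=\mathbb E[\min(F_t^-,c)\mid O_t=o].$$

Given the earlier batches and $k\ge1$, the episodes in the triples are i.i.d. So $\hat f(o)$ is unbiased for $f_o$ and independent of the decision to accept $o$. By induction on $t$,
$$\mathbf E\,\mathbb E[F_t^-]=1\quad\text{for all }t\ge1. \tag{2}$$
Also, $\hat f(o)$ is at least the empirical mean of $\min(F_t^-,c)$, which has variance at most $cf_o/k$. Under the same conditioning,
$$\mathbf E\big(g_o(c)-\hat f(o)\big)_+\le\sqrt{cf_o/k}. \tag{3}$$

We assign each such candidate a loss $\ell(o)\in[0,B]$.

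- If $o\in U$, let $\ell(o)=(g_o(B)-\hat f(o))_+$ when $o$ is accepted, and $\ell(o)=B$ otherwise.
- If $o\notin U$, let
$$\ell(o)=\sum_{b\in U}\Big(\mathbb E\big[\big(\min(F_t^-Y_t,B)-\min(F_tY_t,B)\big)\mathbf 1\{Z_t=b\}\,\big|\,O_t=o\big]\Big)_+.$$
This is zero when $o$ is rejected.

**Step 1: losses add without amplification.** For $0\le t<H$ and $b\in U$ later than $t$, define
$$p_t(b)=\mathbb P_\pi(Z_t=b),\qquad q_t(b)=\mathbb E\big[\min(F_tY_t,B)\mathbf 1\{Z_t=b\}\big],$$
$$D_t=\sum_b\big(p_t(b)-q_t(b)\big)_+.$$
Thus $D_t$ is the target mass that the clipped trace fails to deliver to the next observation in $U$. Let $T_t$ be the $t$-th summand of $T_\omega(B)$. Then $D_0=T_0$.

Fix $t\ge1$. For $u\in U$ at time $t$,
$$p_{t-1}(u)-q_{t-1}(u)=d(u)\big(w(u)-g_u(B)\big). \tag{4}$$
On $\{O_t\notin U\}$ we have $Z_{t-1}=Z_t$ and $F_{t-1}Y_{t-1}=F_t^-Y_t$. Hence, for $b$ later than $t$,
$$
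\begin{aligned}
p_t(b)-q_t(b)={}&p_{t-1}(b)-q_{t-1}(b)\\
&+\mathbb E\big[\big(\min(F_t^-Y_t,B)-\min(F_tY_t,B)\big)\mathbf 1\{O_t\notin U,\,Z_t=b\}\big]\\
&+\sum_u\Big(\mathbb P_\pi(O_t=u,Z_t=b)-\mathbb E\big[\min(F_tY_t,B)\mathbf 1\{O_t=u,Z_t=b\}\big]\Big).
\end{aligned}
$$
Take positive parts and sum over $b$. The second line contributes at most $\sum_{o\notin U}d(o)\ell(o)$, summed over candidates at time $t$. For each $u$ in the third line, make three replacements.

1. Replace $\mathbb P_\pi(O_t=u,Z_t=b)$ by $\mathbb E[w(u)Y_t\mathbf 1\{O_t=u,Z_t=b\}]$. By Lemma 2, this costs at most $2\alpha d_\pi(u)$.
2. Replace $w(u)Y_t$ by $\min(w(u)Y_t,B)$. Summed over $u$, this costs $T_t$.
3. Replace $w(u)$ by $F_t$. This costs at most $d(u)(w(u)-\hat f(u))_+$ if $u$ is accepted, and $d(u)B$ otherwise. By (4), both are at most $(p_{t-1}(u)-q_{t-1}(u))_++d(u)\ell(u)$.

Each summand of $D_{t-1}$ has been used exactly once. Therefore
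$$D_t\le D_{t-1}+T_t+2\alpha+\sum_{o\text{ at time }t}d(o)\ell(o),$$
and so
$$D_{H-1}\le T_\omega(B)+2H\alpha+\sum_od(o)\ell(o). \tag{5}$$

Steps 2 and 3 show that, given the earlier batches and $k$,
$$\mathbf E\,\ell(o)\lesssim H\alpha f_o+\sqrt{\frac{NHf_oB\Lambda}{k+1}}+\frac{NB\Lambda}{k+1}+\frac{HBf_o}{n}. \tag{6}$$
For $k=0$ this follows from $\ell(o)\le B$, so assume $k\ge1$.

**Step 2: observations in $U$ are accepted.** Let $o\in U$, and condition also on the time-$t$ histories of all $X_i$ and $X_i'$. Let $\bar a_b(c)$ and $\bar a_b'(c)$ be the conditional means of the two averages.

Apply Lemma 1 to these at most $2Nn^2$ averages. With probability at least $1-1/n$, every $b$ satisfies
$$e_b\le|\bar a_b(c_b)-\bar a_b'(c_b)|,$$
where $c_b$ attains the maximum defining $e_b$. For any choice of the $c_b$, Lemma 2 applies to each pair $(X_i,X_i')$ and each later time. Summing gives
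$$\sum_b|\bar a_b(c_b)-\bar a_b'(c_b)|\le2H\alpha\bar x.$$
So $o$ is accepted with probability at least $1-1/n$. By (3), $\mathbf E\,\ell(o)\le B/n+\sqrt{Bf_o/k}$, which implies (6).

**Step 3: accepting other observations costs little.** Let $o\notin U$. Take two independent episodes $X,X'$ visiting $o$, and put $x=F_t^-(X)$. Let $a_b(c)$ and $a_b'(c)$ be the means of $\phi_{b,c}(x,X)$ and $\phi_{b,c}(x,X')$. Set
$$\Delta_b(c)=a_b(c)-a_b'(c),\qquad m_b=a_b(\infty)+a_b'(\infty).$$
At each later time, the $a_b(\infty)$ sum to at most $f_o$, and so do the $a_b'(\infty)$. Hence $\sum_bm_b\le2Hf_o$.

*What the test certifies.* With probability at least $1-1/n$, Lemma 1 holds for all the averages around these means. On that event, at each grid point and with $\varepsilon=c\Lambda/k$,
$$|\Delta_b(c)|\le e_b+2r_c(\hat a_b(c))+2r_c(\hat a_b'(c))\le e_b+6\sqrt{m_b\varepsilon}+12\varepsilon.$$
Both $a_b$ and $a_b'$ vanish at $0$ and are nondecreasing and 1-Lipschitz. Moreover $|\Delta_b|\le m_b$. Rounding $c$ down when $c\le n$, we obtain for all $c>0$
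$$|\Delta_b(c)|\le\Phi_b(c):=e_b+\frac1n+6\sqrt{\frac{m_bc\Lambda}{k}}+\frac{12c\Lambda}{k}+\frac{m_bc}{n}.$$
If $Y\ge0$ has mean $1$, then $\mathbb E\sqrt Y\le1$. Term by term, this gives
$$\mathbb E\big[Y\Phi_b(B/Y)\big]\le\Phi_b(B). \tag{7}$$
Here and below, such integrands are taken to be zero when $Y=0$.

*From visits to first visits.* The test concerns all visits to $b$. The loss concerns the first visit to the unknown set $U$. To connect them, for $b\in U$ let $a_b^\circ$ be the mean of $\min(xY_t,B)\mathbf 1\{Z_t=b\}$ with the continuation taken from $X$. Define $a_b'^\circ$ likewise from $X'$.

If an episode reaches $b$ and $Z_t\ne b$, it has a unique last visit to $U$ strictly between $t$ and the time of $b$. Writing $j$ for the time of $u$, we get
$$a_b(B)=a_b^\circ+\sum_{u\in U,\ t<j<H}\mathbb E\big[\min(x\rho_{t:j}Y_j,B)\mathbf 1\{O_j=u,Z_j=b\}\,\big|\,O_t=o\big].$$
Condition on $x$ and $h_j$. Replace the conditional law of $(Y_j,Z_j)$ by its law $\nu_u$ given only $O_j=u$. The $u$-th term becomes
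$$\mathbb E_{\nu_u}\big[Y\,a_u(B/Y)\,\mathbf 1\{Z=b\}\big].$$
By Lemma 2, the total absolute error over all $u$ and $b$ is at most $2\alpha\sum_ua_u(\infty)\le2H\alpha f_o$.

The same decomposition holds for $X'$, with the same laws $\nu_u$. Subtract the two and use (7):
$$\sum_{b\in U}|a_b^\circ-a_b'^\circ|\le2\sum_b\Phi_b(B)+4H\alpha f_o. \tag{8}$$
If $o$ is accepted, Cauchy–Schwarz gives
$$\sum_b\Phi_b(B)\le2H\alpha\bar x+\frac Nn+6\sqrt{\frac{2NHf_oB\Lambda}{k}}+\frac{12NB\Lambda}{k}+\frac{2HBf_o}{n}. \tag{9}$$

*From splicing to averaging.* Let $(Y,Z)$ have the law of $(Y_t,Z_t)$ given $O_t=o$. Since $x$ is independent of $X'$,
$$a_b'^\circ=\mathbb E\big[Yg_o(B/Y)\mathbf 1\{Z=b\}\big].$$
Because $Yg_o(B/Y)\le B$,
$$\sum_b\Big(a_b'^\circ-\mathbb E\big[\min(\hat f(o)Y,B)\mathbf 1\{Z=b\}\big]\Big)_+\le\mathbb E\Big[Y\big(g_o(B/Y)-\hat f(o)\big)_+\Big]. \tag{10}$$
By (3), the right side has expectation at most $\mathbb E[\sqrt Y]\sqrt{Bf_o/k}\le\sqrt{Bf_o/k}$ over the data.

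If $o$ is accepted, $\ell(o)$ is at most the sum of the left sides of (8) and (10). The failure event contributes at most $B/n$ in expectation, and $\mathbf E\bar x=f_o$. Together with (9), this proves (6).

**Step 4: summing up.** Put $\theta=NH\sqrt{B\Lambda/n}$. We may assume $\theta\le1$, since the error never exceeds $1$.

The count $n_o$ is binomial and independent of the earlier batches, and $k+1\ge(n_o+1)/3$. Hence $\mathbf E[1/(k+1)]\le3/(n\,d(o))$. By (2) and Cauchy–Schwarz,
$$\mathbf E\sum_od(o)f_o\le H,\qquad \mathbf E\sum_o\sqrt{d(o)f_o}\le\sqrt{NH}.$$
Substituting (6) into (5) gives
$$\mathbf ED_{H-1}\lesssim T_\omega(B)+H^2\alpha+\theta+\frac{N^2B\Lambda+H^2B}{n}\lesssim T_\omega(B)+H^2\alpha+\theta.$$

For $j\in\{0,1\}$, let $J_j=\mathbb P_\pi(R=j)=p_{H-1}(j)$. Let $\hat J_j$ be the average of $F_H^-\mathbf 1\{R=j\}$ over the last batch. The argument for (3), combined with (2), gives
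$$\sum_j\mathbf E(J_j-\hat J_j)_+\le\mathbf ED_{H-1}+\sqrt{2B/n}.$$
By (2), $\sum_j\mathbf E(J_j-\hat J_j)=0$. Therefore
$$\sum_j\mathbf E|J_j-\hat J_j|=2\sum_j\mathbf E(J_j-\hat J_j)_+.$$
Finally $|\hat J-J|\le|\hat J_1-J_1|$. The algorithm does not depend on $\omega$ or $B$, so we may minimize over both. ∎

### A.3 Proof of Theorem 2

Let $B=2Hn_0$. Call a gap *heavy* if $w(O_t)\rho_{t:\tau_t}>B$, with $w$ computed in $P$. Let $p$ be the probability under $\pi$ that some gap is heavy. Since $\omega$ is Markov,
$$T_\omega(B)\le\sum_t\mathbb E\big[\omega(O_t)w(O_t)\rho_{t:\tau_t}\mathbf 1\{\text{heavy}\}\big]=\sum_t\mathbb P_\pi(\text{a heavy gap starts at }t)\le Hp.$$
By Markov's inequality, some gap is heavy under $\mu$ with probability at most $H/B=1/(2n_0)$.

For $j\in\{0,1\}$, let $P_j$ simulate $P$ until it is about to emit the observation that ends the first heavy gap. From then on it emits unselected dummy observations, and it ends with reward $j$. Whether a gap is heavy depends only on that gap, so $\omega$ remains Markov in $P_j$.

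The values of $P_0$ and $P_1$ differ by $p$. So one of them, which we call $P'$, differs in value from $P$ by at least $p/2$. The laws of $n_0$ episodes under $P$ and $P'$ are within total variation $1/2$, and hence share mass at least $1/2$. On the shared mass, the two errors of any estimator sum to at least $p/2$. One of the two expected errors is therefore at least $p/8\ge T_\omega(B)/(8H)$. ∎

### A.4 Proof of Theorem 3

**The correct return prevents overestimation.** Use $(\omega^*,v^*)$ for $G$, and take any trace whose means are at most $4$. Backward induction gives $\mathbb E[G_t\mid h_t]=V(h_t)$. The tail assumption gives $0\le\mathbb E[G_t-\bar G_t\mid h_t]\le\zeta$. Clipping only lowers the trace, so
$$\mathbb E[F_{t+1}^-V(h_{t+1})]\le\mathbb E[F_tV(h_t)].$$
Telescoping yields
$$\mathbb ES\le J+4H\zeta. \tag{11}$$

**The correct trace prevents underestimation.** Use $(\omega^*,f^*)$ for $F$, and let $W_t^-,W_t$ be its unclipped versions. We claim that, for every function $\psi$ of $O_t$ and the continuation,
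$$\mathbb E[W_t^-\psi]=\mathbb E[\rho_{0:t}\psi]\quad(1\le t\le H),\qquad \mathbb E[W_t\psi]=\mathbb E[\rho_{0:t}\psi]\quad(0\le t<H).$$
The second identity is trivial at $t=0$. The first at time $t$ is the second at time $t-1$, applied to $\rho_{t-1}\psi$. The second at time $t$ follows from the first on unselected observations. On a selected $o$, the Markov property makes both of its sides equal to $d_\pi(o)\mathbb E[\psi\mid O_t=o]$. This proves the claim. So the score computed with $W$ has mean $J$ against every $(\omega',v)$.

We have $F_t^-\le W_t^-$ and $F_t\le W_t$. Equality holds unless the product of ratios since the last selected time has exceeded $L$. Summing over that time gives $\mathbb E[W_t^--F_t^-]\le H\zeta$. Since $\mathbb E[\bar G_t\mid h_t]\le1$ for every $(\omega',v)$,
$$\mathbb ES\ge J-\sum_{t=1}^H\mathbb E[W_t^--F_t^-]\ge J-H^2\zeta. \tag{12}$$

**Sampling error.** Apply Lemma 1, with $\Lambda'$, to all trace variables and all products appearing in $S$. The former lie in $[0,CL]$ and the latter in $[0,CL^2]$. There are at most $4H|\Omega|^2|\mathcal F||\mathcal V|$ of them, so all bounds hold with probability at least $1-\beta$.

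On this event, the correct pair is kept, because its means are at most $1$ and $(4/3)^2<2$. Every kept pair has means at most $(\sqrt2+1/3)^2<4$, and so do its products. With $\varepsilon=CL^2\Lambda'/n\le1$, each product is estimated to within $5\sqrt\varepsilon$. Each score is then estimated to within $10H\sqrt\varepsilon$. Combining this with (11) and (12) proves the bound.

If $\Omega=\{\omega^*\}$, then
$$(F_t-F_t^-)\bar G_t=\omega^*(O_t)F_tv(O_t)-\omega^*(O_t)F_t^-v(O_t).$$
Both products lie in $[0,CL]$, so the argument applies with $\varepsilon=CL\Lambda'/n$. ∎

### A.5 Proof of Theorem 4

First let $C=2$ and $H=6$. At times $0,2,3,5$ the action is binary. There, $\pi$ always plays $1$ and $\mu$ plays $1$ with probability $1/L$. At other times there is a single action.

The episode generates signs $s_1,\dots,s_5\in\{\pm1\}$ and a reward as follows, where "fresh" means an independent uniform sign.

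| Variable | World I | World II |
|---|---|---|
| $s_1$ | $+1$ if $A_0=1$, else fresh | same |
| $s_2$ | $s_1$ | $s_1$ if $A_0=0$, else fresh |
| $s_3$ | $s_2$ if $A_2=1$, else fresh | same |
| $s_4$ | $s_3$ if $A_3=1$, else fresh | same |
| $s_5$ | $s_4$ with probability $3/4$, else $-s_4$ | same |
| conditional mean of $2R-1$ | $A_5s_5/2$ | $A_5(2s_5-s_4)/3$ |

In both worlds, $O_1,O_3,O_5$ show $s_1,s_3,s_5$. In World I, $O_2$ and $O_4$ are independent uniform noise on $[2M]$. In World II they are codes,
$$O_2=\sigma(s_2,I),\qquad O_4=\sigma'(s_4,I').$$
Here $I,I'$ are independent and uniform on $[M]$, and $\sigma,\sigma':\{\pm1\}\times[M]\to[2M]$ are bijections. The family consists of World I and all versions of World II.

**Realizability.** Let $\omega_{\rm I}$ select the times $\{0,1,3,5,6\}$, and let $\omega_{\rm II}$ select $\{0,2,3,4,6\}$. Every gap of either selection contains exactly one binary action, so its ratios are at most $L$.

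In World I, $\omega_{\rm I}$ is Markov. The selection $\omega_{\rm II}$ is not, since $s_3$ depends on $s_1$ given $O_2$. Under $\pi$, we have $s_1=s_3=+1$, and $s_5=-1$ with probability $1/4$. Under $\mu$, each of these signs is $+1$ with probability at least $1/2$, and $s_5=-1$ with probability at least $1/4$. Hence $w\le2$ at times $1,3,5$. The value is $J=5/8$.

In World II, the codes determine $s_2$ and $s_4$, so $\omega_{\rm II}$ is Markov. The selection $\omega_{\rm I}$ is not, since $R$ depends on $s_4$ given $O_5$. The signs $s_2,s_3,s_4$ are each uniform under both policies, so $w=1$ at times $2,3,4$. Since $\mathbb E[2s_5-s_4\mid s_4]=0$, we have $V=1/2$ at those times and $J=1/2$. None of these quantities depends on $\sigma$ or $\sigma'$.

Thus one trace model and one value model for each world realize the whole family.

**Indistinguishability.** Delete $O_2$ and $O_4$ from the observed episode. The law of the remaining record factors in time order, and only two factors can differ between the worlds.

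- The law of $s_3$ given $(A_0,s_1,A_2)$ is the same unless $A_0=A_2=1$.
- The law of $R$ given the rest of the record is the same unless $A_3=A_5=1$. This is clear if $A_5=0$. If $A_3=0$, then $s_4$ has conditional mean $s_5/2$, so $(2s_5-s_4)/3$ also has conditional mean $s_5/2$.

The records are therefore within total variation $2/L^2$ per episode.

Now take $n$ episodes, and draw $\sigma,\sigma'$ uniformly and independently. Suppose the indices $I$ are distinct across episodes, and likewise the indices $I'$. Then the codes form two independent uniform sequences of distinct symbols, independent of the records. The noise in World I has the same law when it has no repeats. Restoring $O_2$ and $O_4$ thus adds at most $2n^2/M$ to the total variation.

**General $C=2^{j+1}$.** Prepend $j$ binary actions, at which $\pi$ plays $1$ and $\mu$ is uniform. The observations record whether all of these actions have been $1$ so far. After a $0$, the episode shows a failure symbol at each step, has a single action, and ends with a fair reward. Otherwise it enters the construction above.

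All the new observations are Markov, and we add them to both selections. Their ratios and values depend only on the world. The ratios in the construction are multiplied by $2^j$, so $w\le C$ wherever realizability requires it. The behaviour policy enters the construction with probability $2^{-j}$, so the distance between records becomes at most $4/(CL^2)$ per episode.

Choose $M=\lceil24(CL^2/16)^2\rceil$. For $n\le CL^2/16$, the data in World I and in the mixture of Worlds II are within total variation $1/4+1/12=1/3$. The two values differ by $1/8$, so no estimate is within less than $1/16$ of both. The two probabilities of an error of at least $1/16$ therefore sum to at least $2/3$. One of them is at least $1/3$, either in World I or in some version of World II. ∎
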